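# LOWER BOUNDS FOR THE DIFFERENTIAL CORRECTION ALGORITHM APPLIED TO $x^\alpha$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The original differential correction algorithm converges quadratically when the best approximation is normal. We show that for a classical normal problem this behavior sets in very late. Let $x^\alpha$, with $0<\alpha<1$ fixed, be approximated by rational functions of type $(n,n)$ on a sufficiently fine subset of $[0,1]$, using the usual coefficient normalization and constant starting approximation. For large $n$, at least $cn^{3/2}/\log n$ iterations are needed to obtain even half of the attainable digits. The usual stopping test, with any fixed tolerance, ends the calculation while the error is at least $n^{-2\alpha-o(1)}$, which is essentially the accuracy of polynomials. There are also nearly optimal starting approximations from which progress is slow. The first bound remains true when the linear programs are solved only to within a factor $n^5$, and for that class of iterations its order is exact.

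## 1. Introduction

Let $X\subset[0,1]$ be a finite set containing $0$ and $1$, and let

$$f(x)=x^\alpha,\qquad 0<\alpha<1 .$$

We seek polynomials $P$ and $Q$ of degree at most $n$, with $Q>0$ on $X$, that make $\max_X|f-P/Q|$ small. The infimum of this error is denoted by $\Delta^*$. Denominators $Q(x)=\sum q_jx^j$ are normalized by

$$\|Q\|:=\max_j|q_j|=1. \tag{1.1}$$

For any pair of polynomials, define the *margin* at level $\Delta$ by

$$S_\Delta(P,Q;x)=\Delta Q(x)-|f(x)Q(x)-P(x)|. \tag{1.2}$$

Suppose that the current approximation $P_k/Q_k$ has error $\Delta_k>\Delta^*$. The original differential correction algorithm (ODC) of Cheney and Loeb [4] takes for $(P_{k+1},Q_{k+1})$ a pair that maximizes

$$\min_{x\in X}\ S_{\Delta_k}(P,Q;x)/Q_k(x) \tag{1.3}$$

subject to (1.1). This is a linear programming problem. Their modified algorithm (DC) [5] omits the divisor $Q_k(x)$.

Barrodale, Powell and Roberts [1] proved that the errors of ODC always tend to $\Delta^*$. They also proved that convergence is quadratic if $X$ has at least $2n+1$ points and there is a best approximation that is normal, meaning that it is irreducible and of full degree. Their computations, which include $f(x)=\sqrt x$, start from $P_1=Q_1=1$ and stop when

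$$\Delta_k-\Delta_{k+1}<\tau\Delta_k, \tag{1.4}$$

where $\tau=10^{-4}$. The degrees are small, and ODC never takes more than thirteen iterations.

The later theory is also concerned with convergence and its final order. Dua and Loeb [7] treated intervals. Cheney and Powell [6] treated generalized rational functions, and gave an example, with no best approximation, in which convergence is only linear. Gugat [9] obtained superlinear convergence for a variant with constrained denominators. At high degree, Filip, Nakatsukasa, Trefethen and Beckermann [8] found the method reliable but expensive. We know of no published lower bound showing that, for a fixed function, the number of iterations of ODC must grow with the degree.

We prove such a bound for the standard example of the superiority of rational functions over polynomials. Let $E_n$ be the least error of a type $(n,n)$ approximation to $x^\alpha$ on the whole of $[0,1]$. Stahl [11] proved that

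$$\lim_{n\to\infty}e^{2\pi\sqrt{\alpha n}}E_n=4^{1+\alpha}\sin\pi\alpha . \tag{1.5}$$

The error of the best polynomial is of order $n^{-2\alpha}$, by a theorem of Bernstein (see [11]). We show that, if $n$ is large, $X$ is fine enough and $P_1=Q_1=1$, then

$$\Delta_k\ \ge\ n^{-2\alpha}\exp\{-C(k\log n)^{1/3}\}\qquad\text{for all }k. \tag{1.6}$$

This holds for both algorithms, in exact arithmetic, and for every choice among the solutions of the linear programs. The problem nevertheless satisfies all the hypotheses of the quadratic convergence theorem of [1].

It follows that at least $cn^{3/2}/\log n$ linear programs are needed to come within a factor two of $\Delta^*$, whereas bisection on the error level needs only $O(\log n)$. It also follows that, for large $n$, the test (1.4) is satisfied before rational approximation has gained any fixed power of $n$ over polynomial approximation.

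These results are proved in §2, together with a lower bound for good starting approximations and a matching upper bound for inexact iterations. Their practical meaning and limitations are discussed in §3.

## 2. Theory

Theorem 1 gives the lower bound on the number of iterations. Theorem 2 concerns the stopping test, Theorem 3 concerns good starting approximations, and Theorem 4 shows in what sense Theorem 1 is sharp.

Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. We assume that $n$ exceeds a bound depending only on $\alpha$. A *pair* consists of two real polynomials of degree at most $n$, unless another degree is specified.

We call an iteration of ODC or DC *relaxed* if the new pair satisfies (1.1) and attains at least $n^{-5}$ times the maximum of the relevant objective. Exact iterations are a special case. The maximum is positive when $\Delta_k>\Delta^*$, so a relaxed iteration gives $Q_{k+1}>0$ on $X$ and $\Delta_{k+1}<\Delta_k$.

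For $0<\varepsilon\le1$, we say that $X$ *resolves* $\varepsilon$ if any two consecutive points $x'<x''$ of $X$ satisfy

$$x''-x'\le n^{-10}(x'+a),\qquad a=(n^{-7}\varepsilon)^{1/\alpha}. \tag{2.1}$$

Such a set also resolves every larger level, and it has more than $2n+2$ points. An equally spaced set with at least $n^{10+10/\alpha}$ intervals resolves $n^{-3}$. Taking the numbers $x+a$ in geometric progression gives a set of $O(n^{11})$ points that resolves $E_n/2$.

The idea of the proof is as follows. If the new pair gives (1.3) the value $w$, then

$$Q_{k+1}(x)\ge (w/\Delta_k)\,Q_k(x),\qquad x\in X. \tag{2.2}$$

This observation comes from [1, (2.8)], where it is used to prove convergence. We use it to limit the speed of convergence. Replacing an approximation $R(x)$ by $\gamma^{-\alpha}R(\gamma x)$, with $\gamma>1$, reduces its error bound everywhere except near $x=1$. This suggests that $w/\Delta_k$ is not very small until $\Delta_k$ is close to $\Delta^*$, so that $Q_k(0)$ can decrease only slowly. But an accurate approximation must have an extremely small denominator at the origin.

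We need the following classical facts; see [2].

* *Markov's inequality.* A polynomial $g$ of degree at most $d$ satisfies $\max_I|g'|\le 2d^2|I|^{-1}\max_I|g|$ on any interval $I$.
* *Chebyshev's inequality.* If $|g|\le1$ on $[-1,1]$, then $|g(x)|\le\cosh(d\operatorname{arcosh}|x|)$ for real $|x|\ge1$.
* *Descartes' rule.* A nonzero combination of real powers of $x$ has no more positive zeros, counting multiplicities, than its coefficients have changes of sign. Moreover, every minor of the matrix $(y_i^{e_j})$ is positive when the $y_i$ are positive and increasing and the $e_j$ are increasing.

Finally, we write

$$\Lambda(\varepsilon)=\max\{0,\ \log(n^{-2\alpha}/\varepsilon)\}.$$

**THEOREM 1.** *Let $e^{-n}\le\varepsilon\le n^{-2\alpha}$, and let $X$ resolve $\varepsilon$. Apply ODC or DC, with exact or relaxed iterations, to a normalized starting approximation with $\Delta_1\le1$ and $\min_XQ_1=\beta>0$. If $\Delta_k\le\varepsilon$, then*

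$$k\log n+\log(1/\beta)\ \ge\ c\,\Lambda(\varepsilon)^3. \tag{2.3}$$

*Proof.* We use four lemmas. The first is well known for the interval (see [11]), but we need it for finite sets too.

**LEMMA 1.** *Let $Y\subset[0,1]$ be closed and have at least $2\nu+2$ points. Then $f$ has a best approximation of type $(\nu,\nu)$ on $Y$ that is normal and whose denominator has $\nu+1$ positive coefficients.*

*Proof of lemma.* In this proof pairs have degree at most $\nu$, and $\Delta^*$ refers to $Y$. The functions $fV-U$ formed from pairs $(U,V)$ are the combinations of the $2\nu+2$ powers

$$1,\ x^\alpha,\ x,\ x^{1+\alpha},\ \dots,\ x^\nu,\ x^{\nu+\alpha}. \tag{2.4}$$

A normalized minimizing sequence has a limit point $(P,Q)$ with $\|Q\|=1$, and with $Q\ge0$ and $|A|\le\Delta^*Q$ on $Y$, where $A=fQ-P$. The function $A$ cannot vanish at $2\nu+2$ points of $[0,1]$, so $\Delta^*>0$.

No pair has positive margin at level $\Delta^*$ throughout $Y$. By separation, zero is therefore in the convex hull of the functionals $(U,V)\mapsto\Delta^*V(y)\pm(fV-U)(y)$, $y\in Y$. Thus there are finitely many points $y_1<y_2<\cdots$ of $Y$, and numbers $\lambda_i>0$ and $\mu_i$ with $|\mu_i|\le\lambda_i$, such that

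$$\sum_i\{\Delta^*\lambda_iV(y_i)+\mu_i(fV-U)(y_i)\}=0\quad\text{for all pairs }(U,V). \tag{2.5}$$

Suppose that the nonzero $\mu_i$ change sign only $r\le2\nu$ times, and choose $r$ positive points that separate the groups of equal sign.

If the first nonzero $\mu_i$ is negative, let $fV-U$ be the combination of the first $r+1$ powers in (2.4) that vanishes at the chosen points and has constant term $-1$. By Descartes' rule its coefficients alternate, and these zeros are simple and are its only positive zeros. Hence $V\ge0$ on $[0,1]$, and $\mu_i(fV-U)(y_i)>0$ whenever $\mu_i\neq0$. This contradicts (2.5).

Otherwise, use the $r+1$ consecutive powers beginning with $x^\alpha$, giving that power the coefficient $1$. Then $V\ge1$ on $[0,1]$ and $\mu_i(fV-U)(y_i)\ge0$, which again contradicts (2.5). So the $\mu_i$ change sign at least $2\nu+1$ times.

For the pair $(P,Q)$, every term of (2.5) is nonnegative, and hence

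$$\mu_iA(y_i)=-\Delta^*\lambda_iQ(y_i)\le0. \tag{2.6}$$

Thus $A$ alternates weakly in sign on $2\nu+2$ points, and it is not zero at all of them. Solve for its coefficients by Cramer's rule. Every minor that retains the constant column is positive, even if one of the points is $0$. Therefore the coefficients of the nonconstant powers are nonzero and alternate in sign. In particular the coefficients of $Q$ all have one strict sign, which must be positive. So $P/Q$ is a best approximation.

Now (2.6) shows that the alternation is strict, so $A$ has $2\nu+1$ positive zeros. A nonconstant common factor of $P$ and $Q$ would have no positive zero. Removing it would leave a combination of at most $2\nu$ powers with $2\nu+1$ positive zeros, which is impossible. The lemma is proved.

The next lemma makes the dilation argument precise. We average over a range of dilations, because $Q$ may have near-zeros and the error is known only on $X$. Put $\eta=n^{-2}$.

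**LEMMA 2.** *Let $e^{-n}\le\Delta\le1$, let $X$ resolve $\Delta$, and let $(P,Q)$ satisfy $\|Q\|=1$ and $S_\Delta(P,Q;\cdot)\ge0$ on $X$. Then there is a pair $(P^+,Q^+)$ such that $\|Q^+\|\le Cn$, $Q^+>0$ on $[0,1-2\eta]$, and*

$$S_\Delta(P^+,Q^+;x)\ge cn^{-6}\Delta\,|Q(x)|,\qquad 0\le x\le1-2\eta, \tag{2.7}$$

$$S_\Delta(P^+,Q^+;x)\ge-Cn\Delta,\qquad 1-2\eta\le x\le1. \tag{2.8}$$

*Proof of lemma.* Put $\kappa=n^{-7}\Delta$, $a=\kappa^{1/\alpha}$ and $F(x)=(x+a)^\alpha$. Then $0\le F-f\le\kappa$. If $T$ is the Taylor polynomial of degree $n$ of $F$ at a point $x\in[0,1]$, the binomial series gives

$$|F(y)-T(y)|\le4^{-n}\le\kappa\qquad\text{for }|y-x|\le(x+a)/4. \tag{2.9}$$

For $0\le t\le1$ let $y_t=x+\eta t(x+a)$, and define

$$P^+(x)=\int_0^1P(y_t)\,dt,\qquad Q^+(x)=\int_0^1(1+\eta t)^\alpha Q(y_t)\,dt .$$

These are polynomials of degree at most $n$, and $\|Q^+\|\le2(n+1)(1+2\eta)^n\le Cn$. Since $F(y_t)=(1+\eta t)^\alpha F(x)$, we have

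$$F(x)Q^+(x)-P^+(x)=\int_0^1(FQ-P)(y_t)\,dt. \tag{2.10}$$

First fix $x\in[0,1-2\eta]$. The interval $[y_0,y_1]$ lies in $[0,1]$ and has length $\eta(x+a)$. By (2.1), any gap of $X$ that meets it has length at most $2n^{-10}(x+a)$. Hence every $t\in[0,1]$ is within $2n^{-8}$ of the set $Z=\{t\in[0,1]:y_t\in X\}$.

Let $g$ be a polynomial of degree at most $2n$ that is nonnegative on $Z$, and let $M_g=\max_{[0,1]}|g|$. Markov's inequality gives $|g'|\le8n^2M_g$. Therefore $g\ge-16n^{-6}M_g$ on $[0,1]$, and $g\ge M_g/2$ on some subinterval of length $1/(16n^2)$. The function $u(t)=\{(1+\eta t)^\alpha-1\}/\eta$ lies between $\alpha t/2$ and $t$. It follows that

$$\int_0^1g\,dt\ge0,\qquad\int_0^1ug\,dt\ge cn^{-4}M_g. \tag{2.11}$$

Let $M=\max_t|Q(y_t)|$, which is positive, and let $T$ be the Taylor polynomial at $x$. The hypothesis gives $Q\ge0$ on $X$, and it shows that the two polynomials

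$$(\Delta+2\kappa)Q(y_t)\pm(TQ-P)(y_t)$$

are nonnegative on $Z$. Their integrals are therefore nonnegative. Using (2.9), (2.10) and $|Q^+(x)|\le2M$, we obtain

$$|f(x)Q^+(x)-P^+(x)|\le\Delta\int_0^1Q(y_t)\,dt+5\kappa M .$$

The second part of (2.11), applied to $Q(y_t)$, gives

$$Q^+(x)\ge\int_0^1Q(y_t)\,dt+cn^{-6}M>0 .$$

So the margin is at least $(cn^{-6}-5n^{-7})\Delta M$. Since $M\ge|Q(x)|$, this proves (2.7).

Now let $T$ be the Taylor polynomial at $1$. On $X\cap[3/4,1]$ we have $|TQ-P|\le3(n+1)\Delta$. The gaps of $X$ are at most $2n^{-10}$, so Markov's inequality gives twice this bound on all of $[3/4,1]$. Because $\eta=n^{-2}$, Chebyshev's inequality then gives $|TQ-P|\le Cn\Delta$ on $[3/4,1+2\eta]$. Also $|Q|\le Cn$ on this interval. For $x\in[1-2\eta,1]$ the interval contains every $y_t$, so (2.9) and (2.10) give $|fQ^+-P^+|\le Cn\Delta$ at $x$. Since $|Q^+(x)|\le Cn$, inequality (2.8) follows. The lemma is proved.

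**LEMMA 3.** *If $e^{-n}\le\Delta_k\le1$, if $\Delta_k>\Delta^*$, and if $X$ resolves $\Delta_k$, then the maximum of* (1.3) *is at least $n^{-8}(\Delta_k-\Delta^*)$.*

*Proof of lemma.* Apply Lemma 2 to $(P_k,Q_k)$ with $\Delta=\Delta_k$. We repair the margin near $x=1$ by adding a multiple of the best pair $(P^*,Q^*)$ on $X$, scaled so that $Q^*(1)=1$. By Lemma 1, $\|Q^*\|\le1$, and $Q^*(x)\ge x^n\ge1/2$ on $[1-2\eta,1]$. On $X$ the margin of this pair at level $\Delta$ is at least $(\Delta-\Delta^*)Q^*$. Let

$$(U,V)=(P^+,Q^+)+\frac{Kn\Delta}{\Delta-\Delta^*}(P^*,Q^*).$$

The margin of a sum is at least the sum of the margins. Hence, for a sufficiently large constant $K$, inequalities (2.7) and (2.8) and the bound $Q_k\le n+1$ give

$$S_\Delta(U,V;x)\ge cn^{-6}\Delta Q_k(x),\qquad x\in X.$$

Also $0<\|V\|\le Cn\Delta/(\Delta-\Delta^*)$. After division by $\|V\|$, the pair gives (1.3) a value of at least $cn^{-7}(\Delta-\Delta^*)$. The lemma is proved.

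It remains to show that accuracy forces a small denominator. This phenomenon is described in [8, §2.2] as a source of rounding error, and the cubic exponent below is what the pole distribution discussed in [12] suggests. The proof compares branches of the error by means of a logarithmic integral, an idea that goes back to Newman [10].

**LEMMA 4.** *The polynomial $Q^+$ of Lemma 2 satisfies*

$$|Q^+(x)|\le n^C\exp\{-c\Lambda(\Delta)^3\},\qquad0\le x\le\Delta^{1/\alpha}. \tag{2.12}$$

*Proof of lemma.* Let $H=\max_{[0,1]}|Q^+|$, and put $\zeta=4\Delta$. Since $H\le Cn^2$, we may suppose that $\zeta\le n^{-2\alpha}$. Fix $x_0\in[0,\Delta^{1/\alpha}]$, and define

$$V(x)=\frac{Q^+(x_0+x/2)}{H},\qquad R(x)=2^\alpha\frac{P^+(x_0+x/2)}{Q^+(x_0+x/2)}+2\zeta,\qquad U=RV .$$

Then $(U,V)$ is a pair, and Lemma 2 shows that on $[0,1]$

$$0<V\le1,\qquad 0<U\le4,\qquad\zeta\le R(x)-x^\alpha\le3\zeta. \tag{2.13}$$

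In particular $U(0)\ge\zeta V(0)$.

Consider the entire function $A(z)=U(e^z)-e^{\alpha z}V(e^z)$, where $z=\sigma+iy$, and let $v=\log|A/U(0)|$. Both $v$ and its gradient are $O(e^{\alpha\sigma})$ as $\sigma\to-\infty$. For $x=e^\sigma\le1$ put $t=x^\alpha/R(x)$, so that $0<t<1$, and let $\omega=e^{2\pi i\alpha}$. Then

$$A(\sigma+2\pi ij)=U(x)(1-\omega^jt)\ne0,\qquad j=0,1,2. \tag{2.14}$$

Choose $b$ with $n^{-2}\le e^b\le2n^{-2}$ so that $A(b+iy)\ne0$ for $0\le y\le4\pi$.

Let $\chi(y)=2\pi-|y-2\pi|$. The function $(b-\sigma)\chi(y)$ is positive and harmonic in each of the two half-strips given by $\sigma<b$ and by $0<y<2\pi$ or $2\pi<y<4\pi$. Apply Green's formula to this function and $v$ in both half-strips, and add. The result is

$$\int_0^{4\pi}v(b+iy)\chi(y)\,dy+\int_{-\infty}^b(b-\sigma)D(\sigma)\,d\sigma\ \ge\ 0, \tag{2.15}$$

where $D(\sigma)=v(\sigma)-2v(\sigma+2\pi i)+v(\sigma+4\pi i)$. Indeed, the left side equals $2\pi$ times the sum of $(b-\sigma)\chi(y)$ over the zeros of $A$ in the half-strips.

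By repeated use of Markov's inequality in the Taylor series at $0$, both $U$ and $V$ are bounded by $4e^4$ in the complex disk $|x|\le2n^{-2}$. So the first integral in (2.15) is at most $4\pi^2\log\{C/(\zeta V(0))\}$.

For the second integral, (2.14) gives

$$D(\sigma)=\log\frac{(1-t)\,|1-\omega^2t|}{|1-\omega t|^2}.$$

Put $s=\log(x^\alpha/\zeta)$. From (2.13),

$$D\le\log\frac{1+t}{1-t}\le\frac{2t}{1-t}\le2e^s .$$

We also have $1-t\le3e^{-s}$ and $|1-\omega t|^2=(1-t)^2+4t\sin^2\pi\alpha\ge\sin^2\pi\alpha$, so that $D\le C-s$. Let $\ell$ be the value of $s$ at $\sigma=b$. Then $\ell\ge0$ and $|\ell-\Lambda(\Delta)|\le2$. The second integral in (2.15) is at most

$$\alpha^{-2}\Big\{\int_{-\infty}^02(\ell-s)e^s\,ds+\int_0^\ell(\ell-s)(C-s)\,ds\Big\}\le C-c\ell^3 .$$

Thus $\log V(0)\le\log(1/\zeta)+C-c\ell^3$. Since $\log(1/\zeta)\le\ell+2\log n$ and $Q^+(x_0)=HV(0)$, the lemma is proved.

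We can now prove the theorem. Because $\Delta_k\le\varepsilon$, we have $\Delta^*\le\varepsilon$. Let $j\le k$ be the first index with $\Delta_j\le2\varepsilon$. For $i<j$ we have $\Delta_i-\Delta^*\ge\Delta_i/2$. For a relaxed iteration of ODC, Lemma 3 and (2.2) therefore give

$$\min_XQ_{i+1}\ge\tfrac12n^{-13}\min_XQ_i. \tag{2.16}$$

The same inequality holds for DC. Indeed, the pair of Lemma 3 gives its objective a value of at least $n^{-8}(\Delta_i-\Delta^*)\min_XQ_i$, while the value at $(P_{i+1},Q_{i+1})$ is at most $\Delta_i\min_XQ_{i+1}$.

It follows that $Q_j(0)\ge\beta n^{-14k}$. On the other hand, apply Lemmas 2 and 4 to $(P_j,Q_j)$ with $\Delta=2\varepsilon$. Inequalities (2.7) and (2.12) give

$$Q_j(0)\le Cn^6Q^+(0)\le n^C\exp\{-c\Lambda(2\varepsilon)^3\}.$$

Since $\Lambda(2\varepsilon)\ge\Lambda(\varepsilon)-1$, $k\ge1$ and $\beta\le1$, these two bounds imply (2.3). This proves Theorem 1.

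**COROLLARY.** *Let $X$ resolve $E_n/2$. Then a normal best approximation exists, and*

$$E_n/2<\Delta^*\le E_n. \tag{2.17}$$

*If $P_1=Q_1=1$, then ODC and DC, exact or relaxed, satisfy* (1.6). *In particular, $\Delta_k\le\sqrt{\Delta^*}$ implies $k\ge cn^{3/2}/\log n$.*

*Proof.* Existence and normality follow from Lemma 1, and clearly $\Delta^*\le E_n$. If $\Delta^*\le E_n/2$, then Lemma 2 gives an approximation $R$ with error at most $E_n/2$ on $[0,1/2]$. Then $2^\alpha R(x/2)$ has error less than $E_n$ on $[0,1]$, which is impossible. This proves (2.17).

Inequality (1.6) is trivial if $\Delta_k>n^{-2\alpha}$, and otherwise it is Theorem 1 with $\varepsilon=\Delta_k$. The last assertion follows from (1.5) and (1.6).

Thus the average relative decrease of the error per iteration tends to zero as $n$ increases. This is the quantity that the test (1.4) takes as evidence of convergence.

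**THEOREM 2.** *Let $0<\tau<1$. Run ODC or DC, exact or relaxed, from $P_1=Q_1=1$ until* (1.4) *holds.*

(i) *If $X$ resolves $n^{-3}$ and $n\ge n_0(\alpha,\tau)$, then the calculation stops, and every approximation that it has produced has error greater than*

$$n^{-2\alpha}\exp\{-C\tau^{-1/3}(\log n)^{2/3}\}.$$

(ii) *If $X$ resolves $E_n/2$, then an error of at most $\sqrt{\Delta^*}$ cannot be reached unless $\tau\le C(\log n)/n$.*

*Proof.* Let $0<\varepsilon<1$, and suppose that the $j$th approximation is the first one produced with error at most $\varepsilon$. The test failed on the first $j-2$ iterations, so $\varepsilon<\Delta_{j-1}\le(1-\tau)^{j-2}$. Hence

$$j\le2+\tau^{-1}\log(1/\varepsilon). \tag{2.18}$$

For (i), choose $\varepsilon$ so that $\Lambda(\varepsilon)=K\tau^{-1/3}(\log n)^{2/3}$, where $K$ is a constant. For large $n$ we have $\varepsilon\ge n^{-3}$, so $X$ resolves $\varepsilon$ and $j\le5\tau^{-1}\log n$. Theorem 1 then gives $cK^3\le5$, which is false if $K$ is large enough. So all the errors produced exceed $\varepsilon$. They cannot decrease geometrically for ever, and therefore the calculation stops.

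For (ii), take $\varepsilon=\sqrt{\Delta^*}$. Then (1.5), (2.17) and (2.18) give $j\le C\sqrt n/\tau$, while the corollary gives $j\ge cn^{3/2}/\log n$. This proves Theorem 2.

Next we show that a small initial error does not by itself ensure rapid convergence.

**THEOREM 3.** *Let $X$ resolve $E_n/2$, and let $1/n\le\delta\le1$. There is a starting approximation, with $Q_1>0$ on $[0,1]$ and $\Delta_1\le(1+3\delta)\Delta^*$, such that in every exact run of ODC the inequality $\Delta_k\le(1+\delta)\Delta^*$ implies*

$$k\ge c\,\delta n/\log n .$$

*Proof.* Put $\varepsilon=(1+\delta)\Delta^*$. The pairs with $\|Q\|=1$ and $S_\varepsilon\ge0$ on $X$ form a compact set. Let $\varphi>0$ be the greatest value of $Q(0)$ on this set, and apply Lemma 2, with $\Delta=\varepsilon$, to a pair that attains it. Then $Q^+(0)\ge cn^{-6}\varphi$.

Let $\theta=(1+\delta)^{-1/\alpha}$, which is at most $1-2\eta$. We start from

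$$(1+\delta)P^+(\theta x)/Q^+(\theta x).$$

By (2.7), its error on $[0,1]$ is at most $(1+\delta)\varepsilon\le(1+3\delta)\Delta^*$.

To normalize this approximation we estimate the coefficients $q_j^+\theta^j$ of its denominator. By (1.5), (2.17) and Lemma 4, we have $|Q^+|\le\exp(-cn^{3/2})$ on $[0,\varepsilon^{1/\alpha}]$. Repeated use of Markov's inequality gives

$$|q_j^+|\le(2n^2\varepsilon^{-1/\alpha})^j\exp(-cn^{3/2})\le\exp(Cj\sqrt n-cn^{3/2}).$$

So there is a constant $c_1\in(0,1)$ such that $|q_j^+|\le2^{-n}$ for $j\le c_1n$. For $j>c_1n$ we have $|q_j^+|\theta^j\le Cn(1+\delta)^{-c_1n}$. After normalization, therefore,

$$Q_1(0)\ge cn^{-7}(1+\delta)^{c_1n}\varphi .$$

While $\Delta_i>\varepsilon$ we have $1-\Delta^*/\Delta_i\ge1/(n+1)$, so Lemma 3 and (2.2) give $Q_{i+1}(0)\ge n^{-10}Q_i(0)$. At the first index $k$ with $\Delta_k\le\varepsilon$, the definition of $\varphi$ gives $Q_k(0)\le\varphi$. Hence $(1+\delta)^{c_1n}\le n^{10k}$. This proves Theorem 3.

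In particular, write $r_k=\Delta_k/\Delta^*-1$, and suppose that a quadratic estimate $r_2\le Kr_1^2$ holds on such a set $X$ for all starts with $r_1\le1$. Taking $\delta$ to be a large multiple of $(\log n)/n$ gives a start with $r_1\le3\delta$ and $r_2>\delta$. Thus $K\ge cn/\log n$.

Our last result shows that Theorem 1 has the exact order for relaxed iterations, including the logarithmic factor.

**THEOREM 4.** *Let $8E_n\le\varepsilon\le n^{-3}$, and let $X$ resolve $\varepsilon$. The least number of relaxed iterations of ODC that lead from $P_1=Q_1=1$ to an error of at most $\varepsilon$ lies between*

$$c\,\frac{\log^3(1/\varepsilon)}{\log n}\qquad\text{and}\qquad C\,\frac{\log^3(1/\varepsilon)}{\log n}.$$

*Proof.* The lower bound follows from Theorem 1, because $\Lambda(\varepsilon)\ge\frac13\log(1/\varepsilon)$.

For the upper bound let $J=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le j\le J$ let $\nu_j$ be the least integer with $E_{\nu_j}\le2^{-j-2}$. Then $1\le\nu_j\le n$, and (1.5) gives $\nu_j\le C(j+1)^2$ and $J\le C\sqrt n$.

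We first construct pairs $(U_j,V_j)$ of degree at most $\nu_j$. Each $V_j$ will have nonnegative coefficients, with $V_j(0)>0$ and $V_j(1)=1$, and on $[0,1]$ we shall have

$$|fV_j-U_j|\le2^{-j-1}V_j,\qquad V_{j+1}\ge e^{-C(j+1)^2}V_j. \tag{2.19}$$

Begin with $(U_0,V_0)=(\frac12,1)$. Given $(U_j,V_j)$, put $\gamma=2^{1/\alpha}$ and $\nu=\nu_{j+1}$, and consider margins at level $2^{-j-2}$.

The pair $(\frac12U_j(\gamma x),V_j(\gamma x))$ has nonnegative margin on $[0,1/\gamma]$. By Chebyshev's inequality its margin on $[1/\gamma,1]$ is at least $-C^\nu$. The best pair of degree $\nu$ on $[0,1]$, scaled so that its denominator is $1$ at $x=1$, has margin at least $2^{-j-3}x^\nu$, by Lemma 1. Adding $2^{j+3}(C\gamma)^\nu$ times the second pair to the first therefore gives a nonnegative margin on $[0,1]$.

Divide the sum by the value of its denominator at $1$, which is at most $e^{C(j+1)^2}$, and call the result $(U_{j+1},V_{j+1})$. Since $V_j(\gamma x)\ge V_j(x)$, it has all the stated properties.

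We now pass from the denominator $V_j$ and the error $2^{-j}$ to the denominator $V_{j+1}$ and the error $2^{-j-1}$. The starting approximation has denominator $V_0$ and error $1$, as required. Let $r\ge2$ be the least integer such that $n^{1-r}V_j\le V_{j+1}$ on $[0,1]$. By (2.19),

$$r\le2+C(j+1)^2/\log n\le n. \tag{2.20}$$

Use in turn the pairs

$$(U_{j+1},V_{j+1})+n^{-i}(U_j,V_j),\qquad i=1,\dots,r-1,$$

followed, for $i=r$, by $(U_{j+1},V_{j+1})$. Each has error at most $2^{-j-1}$. Add to the $i$th rational function a constant that makes its error on $X$ exactly $2^{-j}(1-i/(2r))$, and then normalize it.

Before normalization, each denominator is at least $1/n$ times its predecessor on $[0,1]$, and its norm lies between $1/(n+1)$ and $2$. So each of these steps gives (1.3) a value of at least

$$\frac{\Delta_k-\Delta_{k+1}}{2n(n+1)}\ge\frac{\Delta_k}{4n^2(n+1)} .$$

Since $Q_k(1)\ge1$, consideration of the point $x=1$ shows that the maximum of (1.3) is at most $(n+1)\Delta_k$. Hence all the steps are relaxed iterations. Summing (2.20) over $j<J$ bounds their number by $2J+CJ^3/\log n$. This proves Theorem 4.

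## 3. Consequences for computation

The slow progress is not inherent in the use of linear programming. For any trial level $\Delta>0$, the maximum of $\min_XS_\Delta$ subject to $\|Q\|\le1$ is positive exactly when $\Delta>\Delta^*$. In that case the maximizer has error less than $\Delta$. This is the basis of the linear inequality method (see [3]). If $X$ resolves $E_n/2$, then bisection on $\log\Delta$ over $[-n,0]$ gives an error of at most $2\Delta^*$ after $\log_2n+O(1)$ linear programs. To reach the same accuracy from the constant start, either version of differential correction solves at least $cn^{3/2}/\log n$ programs of the same size.

The same observation gives a safeguard for the test (1.4). One more linear program, at the level $(1-\tau)\Delta_k$, either proves that $\Delta^*\ge(1-\tau)\Delta_k$ or supplies an approximation whose error is below that level.

Theorems 1 and 2 do not reflect the poor conditioning of the monomial basis. Their proofs use only three properties of the norm:

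* a normalized $Q$ is bounded by $Cn$ on $[0,1+2\eta]$;
* $\|Q^+\|\le Cn$;
* $\|Q\|\le Q(1)$ when $Q$ has nonnegative coefficients.

The maximum norm on $[0,1]$ has these properties too, the first two by Chebyshev's inequality. A norm that is within a fixed power of $n$ of it, such as the largest modulus of a coefficient in the shifted Chebyshev basis, changes only the constants. The proofs do not cover the barycentric normalization of [8] with strongly clustered support points.

All our results are asymptotic in $n$, and we have not tried to optimize the constants or the exponents in (2.1). We report no experiments, and we do not claim that the tolerance $10^{-4}$ fails at the degrees in common use. There is thus no conflict with the tables of [1], which concern 21 points and degrees up to four. Finally, Theorem 4 gives no upper bound for exact iterations, which may be slower than the best relaxed ones. It shows that a stronger lower bound would have to use more than the near-optimality of each step.
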